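# A Sharp Sample Size Threshold for Fixed Mini-Batch Adam in Nearly Collinear Gaussian Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fixed mini-batch gradient descent splits the sample once and cycles through the pieces. With suitably diminishing learning rates it reaches the least squares estimator, however collinear the predictors are. We show that Adam, run on the same mini-batches, has a critical sample size below which it does not converge.

The setting is Gaussian linear regression with $N$ observations. The predictor correlation matrix has bounded norm, off-diagonal entries bounded away from $\pm1$, and $d$ eigenvalues equal to a number $\lambda$ of order $1/N$. The batch size and the decay rates $\beta_1<\sqrt{\beta_2}<1$ are fixed, and Adam's stabilizing constant tends to zero. The learning rates are diminishing, non-summable and sufficiently small. We let $N\to\infty$ first and then $d\to\infty$.

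Two explicit numbers $\tau_1\le\tau_2$ of order $d$ decide the outcome with high probability. If $N\lambda$ exceeds $\tau_2$ by a fixed factor, Adam converges from a given initial value to a unique stable solution. Its prediction error is asymptotically $\tau_1/(N\lambda-\tau_1)$ times the noise variance. If $N\lambda$ is below $\tau_2$ by a fixed factor, no stable solution exists, and Adam fails to converge from almost every initial value. If this factor is large enough, the prediction error rises above any given level, even from the true parameter. Least squares is consistent throughout.

## 1. INTRODUCTION

When a dataset is too large for memory, it is cheapest to cut it into mini-batches once and read them in the same order in every epoch. Qi, Wang and Wang (2023) analyzed gradient descent under this scheme, which they call FMGD. They treat the point at which the algorithm settles, the stable solution, as an estimator. With suitably diminishing learning rates FMGD reaches the ordinary least squares (OLS) estimator, so fixing the mini-batches costs nothing statistically. They leave open the case of diverging dimension and the case of adaptive methods such as RMSprop and Adam (Kingma and Ba, 2015). We take up the two together, for designs with many nearly collinear directions.

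The closest theory for Adam falls into three groups.

The first studies worst cases. Reddi et al. (2018) and Heilman and Mohanty (2026) construct problems on which Adam moves the wrong way. Zhang et al. (2022, 2026) show that on a given finite sum Adam approaches a neighborhood of the stationary points when $\beta_2$ is large enough, and that it can diverge when $\beta_2$ is small.

The second assumes independently sampled gradients. The limit is then a zero of an averaged vector field, which may miss the minimizer under asymmetric noise (Dereich and Jentzen, 2024; Dereich et al., 2025). Central limit theorems are available in this setting (Dereich and Jentzen, 2026; An and Huo, 2026).

The third concerns a fixed order. Baek et al. (2025) derive the epoch-averaged update of cyclic Adam and use it to study implicit bias. We are not aware of an earlier sharp condition for Adam to converge on a typical random sample.

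Our mechanism needs no asymmetric noise. Over one epoch, Adam's update is a multiple of the full gradient plus a remainder caused by its normalization. The remainder has size $N^{-1/2}$ in every direction, and fixed mini-batches reproduce it in every epoch. Along a direction of curvature $1/N$ it is as strong as the gradient. We prove that the motion in such directions follows a differential equation driven by a Gaussian random vector field. A similar scaling appears in the theory of weak identification (Stock and Wright, 2000).

The loss of stability in random vector fields has a long history. Sompolinsky et al. (1988) predicted it for random neural networks. Wainrib and Touboul (2013), Fyodorov and Khoruzhenko (2016) and Ben Arous et al. (2021) studied it by counting equilibria, and we borrow their use of the Kac–Rice formula. Our field has correlated coordinates, and counting alone does not say where a trajectory goes. We therefore add a determinant estimate and the Gaussian conditioning technique of Bolthausen (2014).

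Under the assumptions of Section 2, we make three contributions. First, we reduce Adam to the random differential equation. Second, we find the exact threshold between convergence and non-convergence, and the exact prediction error on the convergent side. Third, we show that far below the threshold the prediction error becomes arbitrarily large. Section 2 describes the model and the algorithm, Section 3 states the theorems, and Section 4 concludes. All proofs are in the Appendix.

## 2. FIXED MINI-BATCH ADAM

### 2.1. A Linear Regression Setup

For $1\le i\le N$, let $Y_i=X_i^\top\theta^*+\sigma U_i$. Here $\sigma>0$, and the variables $X_i\sim N(0,\Sigma)$ and $U_i\sim N(0,1)$ are all independent. The predictors are a low-rank signal plus a small isotropic perturbation:

$$\Sigma=(1-\lambda)R+\lambda I_p,\qquad \lambda=\tau/N,\quad \tau>0 .$$

The matrix $R$ is a correlation matrix whose kernel has dimension $d\ge1$. The columns of $V\in\mathbb R^{p\times d}$ form an orthonormal basis of this kernel. We assume throughout that

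$$\|R\|\le C_0,\qquad \max_{j\ne k}|R_{jk}|\le\rho_0<1. \tag{2.1}$$

For example, $R$ may be block diagonal with $d$ blocks of size three, each with off-diagonal entries $-1/2$.

The prediction error of $\theta$ is $\mathcal R(\theta)=(\theta-\theta^*)^\top\Sigma(\theta-\theta^*)/\sigma^2$. For OLS its mean is $p/(N-p-1)$, whatever $\lambda$ is.

### 2.2. The Algorithm and Its Stable Solutions

Split the sample into $M=N/n$ consecutive mini-batches $\mathbb S^{(m)}$ of a fixed size $n\ge1$. Let

$$g_m(\theta)=n^{-1}\sum_{i\in\mathbb S^{(m)}}X_i(X_i^\top\theta-Y_i),$$

extended periodically to all integers $m$. Fix $0\le\beta_1<\sqrt{\beta_2}<1$, and let $0<\varepsilon=\varepsilon_N\to0$. Adam starts from $\theta_0$ and $\mu_0=v_0=0$. For $tM<k\le(t+1)M$ it computes, coordinate by coordinate,

$$\mu_k=\beta_1\mu_{k-1}+(1-\beta_1)g_k(\theta_{k-1}),\qquad v_k=\beta_2v_{k-1}+(1-\beta_2)g_k(\theta_{k-1})^2,$$

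$$\theta_k=\theta_{k-1}-\alpha_t\frac{\mu_k/(1-\beta_1^k)}{\{v_k/(1-\beta_2^k)\}^{1/2}+\varepsilon}.$$

The case $\beta_1=0$ is RMSprop with bias correction. Write $\theta^{(t)}=\theta_{tM}$.

A *schedule* is a sequence $\alpha_t\in(0,1]$ with $\alpha_t\to0$ and $\sum_t\alpha_t=\infty$. A statement holds *for all small schedules* if it holds whenever $\sup_t\alpha_t\le\bar\alpha$. The level $\bar\alpha>0$ may depend on the data and on $\varepsilon$. It may also depend on $\theta_0$ when the statement concerns a given initial value.

Put $a_l=(1-\beta_1)\beta_1^l$, $b_l=(1-\beta_2)\beta_2^l$ and $\gamma=\sqrt{\beta_2}$. Define

$$\psi(h_0,h_{-1},\dots;e)=\frac{\sum_{l\ge0}a_lh_{-l}}{(\sum_{l\ge0}b_lh_{-l}^2)^{1/2}+e},\qquad F(\theta)=\frac1M\sum_{m=1}^M\psi\big(g_m(\theta),g_{m-1}(\theta),\dots;\varepsilon\big),$$

where $\psi$ acts on each coordinate. When $M>p$, the affine functions $g_{1j},\dots,g_{Mj}$ almost surely have no common zero, so $F$ is smooth.

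We call a zero of $F$ a *stable solution* if all eigenvalues of $\nabla F$ there have positive real part. We call it *unstable* if some eigenvalue has negative real part.

**Proposition 1.** *Let $M>p$. The following statements hold almost surely.*

*(1) For every schedule and every initial value,*

$$\theta^{(t+1)}=\theta^{(t)}-\alpha_tM\{F(\theta^{(t)})+r_t\},$$

*where $r_t\to0$ and $|r_t|\le C\sup_s\alpha_s+C(1+|\theta_0|)\gamma^{t/2}$. The constant $C$ may depend on the data and on $\varepsilon$.*

*(2) Suppose every zero of $F$ is unstable. Then, for all small schedules, the initial values for which $\theta^{(t)}$ converges form a Lebesgue null set.*

The proof is in Appendix A.1. Part (1) is the regression analogue of the approximation of Baek et al. (2025).

### 2.3. Comparing Adam with FMGD

The difference between the two methods is captured by one kernel. For $r,u\in[-1,1]$, take independent standard bivariate normal pairs $(A_i,A_i')$ with correlation $r$ and $(U_i,U_i')$ with correlation $u$. For $m\in\mathbb Z$, let $h_m$ and $h_m'$ be the averages of $A_iU_i$ and of $A_i'U_i'$ over the $m$-th block of $n$ indices. Set $\psi_m=\psi(h_m,h_{m-1},\dots;0)$, and define $\psi_m'$ from $h'$ in the same way. Let

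$$\chi=n\sum_{l\ge0}a_l\,E\frac{h_{-l}^2}{(\sum_ib_ih_{-i}^2)^{1/2}},\qquad \mathcal K(r,u)=\frac n{\chi^2}\sum_{m\in\mathbb Z}E(\psi_0\psi_m').$$

The kernel $\mathcal K$ depends only on $(\beta_1,\beta_2,n)$. Let $\Gamma(u)$ be the $p\times p$ matrix with entries $\mathcal K(R_{jk},u)$, and define

$$\tau_1=\operatorname{tr}\{V^\top\Gamma(1)V\},\qquad \tau_2=\operatorname{tr}\{V^\top\Gamma'(1)V\}. \tag{2.2}$$

**Proposition 2.** *We have $\mathcal K(r,u)=\sum_{i,l\text{ odd}}c_{il}r^iu^l$ with $c_{il}\ge0$. The sum $\sum_{i,l}c_{il}l^k$ is finite for every $k$, and $\sum_lc_{il}>0$ for infinitely many $i$. Moreover,*

$$cI\preceq\Gamma(1)\preceq\Gamma'(1)\preceq CI,\qquad\text{so that}\qquad cd\le\tau_1\le\tau_2\le Cd .$$

*The constants $c,C>0$ depend only on $\beta_1,\beta_2,n,C_0$ and $\rho_0$.*

The proof is in Appendix A.2. For FMGD the corresponding kernel is $ru$. Then $\Gamma(u)=uR$, and both traces in (2.2) vanish. Adam's normalization creates entrywise powers of $R$, which do not vanish on the kernel of $R$. In the block example, $\tau_1=d\{\mathcal K(1,1)-2\mathcal K(1/2,1)\}$, and $\tau_2$ is the same expression with $\partial_u\mathcal K$ in place of $\mathcal K$.

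## 3. THEORETICAL PROPERTIES

### 3.1. The Limiting Dynamic System

Let $G$ be the centered $\mathbb R^d$-valued Gaussian field on the unit sphere of $\mathbb R^{d+1}$ with

$$E\,G(\omega)G(\omega')^\top=B(\omega^\top\omega'),\qquad B(u)=V^\top\Gamma(u)V/\tau .$$

For $x\in\mathbb R^d$, put $s(x)=(1+|x|^2)^{1/2}$, $\omega(x)=(x,1)/s(x)$ and $\Phi(x)=s(x)G(\omega(x))$. Consider the system

$$\dot x=\Phi(x)-x,\qquad x(0)=0. \tag{3.1}$$

An equilibrium is *stable* if all eigenvalues of $I-\nabla\Phi$ there have positive real part. It is *unstable* if one has negative real part.

**Theorem 1** (Limiting System). *Fix $R,\tau,\sigma,\theta^*$ and $\theta_0$. The datasets and the field $G$ can be placed on one probability space so that, almost surely, the following hold for all large $N$.*

*(a) If every equilibrium of (3.1) is unstable, then every zero of $F$ is unstable.*

*(b) Suppose (3.1) has exactly one equilibrium $\hat x$, which is stable, and $x(t)\to\hat x$. Then $F$ has exactly one zero $\hat\theta_N$, which is a stable solution, and $\mathcal R(\hat\theta_N)\to|\hat x|^2$. For all small schedules, $\theta^{(t)}\to\hat\theta_N$.*

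*(c) If $\sup_t|x(t)|^2>A$ for a given $A$, then $\sup_t\mathcal R(\theta^{(t)})>A$ for all small schedules.*

The proof is in Appendix A.3. The variable $x$ is the estimation error in the $d$ weak directions, measured in units of prediction error. The term $-x$ is the pull of the population gradient, and $\Phi$ is the frozen normalization remainder.

### 3.2. Numerical Convergence and Prediction Error

We now take any sequence of matrices $R$ that satisfies (2.1) and has $d\to\infty$. We keep $C_0,\rho_0,\beta_1,\beta_2$ and $n$ fixed, as well as the ratio

$$\kappa=\frac{\tau_2}{N\lambda}\in(0,\infty).$$

For each $R$, the vectors $\theta^*$ and $\theta_0$ are arbitrary, but they are nonrandom and do not change with $N$. An event holds *with high probability* if $\lim_{d\to\infty}\liminf_{N\to\infty}$ of its probability equals one.

**Theorem 2** (Convergence). *Let $\kappa<1$ and $\eta>0$. With high probability, $F$ has exactly one zero $\hat\theta$, it is a stable solution, and $\theta^{(t)}\to\hat\theta$ for all small schedules. Also with high probability,*

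$$\Big|\mathcal R(\hat\theta)-\frac{\tau_1}{N\lambda-\tau_1}\Big|\le\eta .$$

The proof is in Appendix A.5. To interpret the result, put $p_1=\operatorname{tr}\{\Sigma^{-1}\Gamma(1)\}$ and $p_2=\operatorname{tr}\{\Sigma^{-1}\Gamma'(1)\}$. These are asymptotic to $\tau_1/\lambda$ and $\tau_2/\lambda$. The theorem says that Adam converges when $N>p_2$, with prediction error $p_1/(N-p_1)$. This is the OLS formula with the dimension $p$ replaced by the much larger number $p_1$.

### 3.3. Failure Below the Threshold

The condition in Theorem 2 cannot be improved.

**Theorem 3** (Non-convergence). *Let $\kappa>1$. With high probability every zero of $F$ is unstable. Consequently, for all small schedules, $\theta^{(t)}$ fails to converge for Lebesgue almost every initial value. For large $d$, the upper limit in $N$ of the exceptional probability is at most $e^{-cd}$ for some $c>0$.*

The proof is in Appendix A.6. Shrinking the learning rates further does not restore convergence. On the same data, FMGD converges to OLS under any schedule with $\sum_t\alpha_t^2<\infty$ (Bertsekas and Tsitsiklis, 2000).

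Far below the threshold, the failure is also statistically severe.

**Theorem 4** (Large Prediction Error). *There is a constant $\kappa_1$, depending only on $\beta_1,\beta_2,n,C_0$ and $\rho_0$, with the following property. Let $\kappa>\kappa_1$ and $A>0$. With high probability, $\sup_t\mathcal R(\theta^{(t)})>A$ for all small schedules. This includes the case $\theta_0=\theta^*$.*

The proof is in Appendix A.7. Note that $\kappa_1$ does not depend on $A$.

## 4. CONCLUDING REMARKS

In nearly collinear Gaussian regression, fixed mini-batch Adam behaves as if it had $p_1$ parameters, and it needs $p_2$ observations to converge. Both numbers are proportional to the number of weak directions divided by their curvature. Gradient descent on the same mini-batches has no such threshold.

The results have clear limits. We take $N\to\infty$ before $d\to\infty$, we do not quantify $\bar\alpha$, and we do not treat $\kappa=1$. Theorem 3 does not identify the attractor that replaces the stable solution. Theorem 4 does not prove divergence to infinity. These questions, together with non-Gaussian designs and reshuffled mini-batches, are natural topics for further work.

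## APPENDIX

### A.1. Proof of Proposition 1

Constants here may depend on the data and on $\varepsilon$. Since $\beta_1<\gamma$, the Cauchy–Schwarz inequality gives $|\psi|\le C$. The denominator of $\psi$ is $\varepsilon$ plus a weighted $\ell^2$ norm. Hence

$$|\psi(h;\varepsilon)-\psi(h';\varepsilon)|\le C\sum_l\gamma^l|h_{-l}-h'_{-l}| . \tag{A.1}$$

Both bounds also hold for the bias-corrected update, which differs from the uncorrected one by $O(\gamma^k)$ at step $k$.

Thus each step has length at most $C\alpha_t$. At step $k$ of epoch $t$, the update direction differs from the corresponding summand of $F(\theta^{(t)})$ by at most

$$C\sum_{l<k}\gamma^l|\theta_{k-l-1}-\theta^{(t)}|+C\gamma^k(1+|\theta^{(t)}|).$$

Averaging over the epoch gives the bound in (1). Dominated convergence gives $r_t\to0$.

For (2), let $\Delta_k$ be the difference between two runs. If $\bar\alpha$ is small, (A.1) and induction give

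$$|\Delta_{k-l}|\le\gamma^{-l/2}|\Delta_k|,\qquad|\Delta_{k+1}-\Delta_k|\le C\alpha_t|\Delta_k|\le(1-\gamma^{1/2})|\Delta_k| . \tag{A.2}$$

In particular, the map $\theta_0\mapsto\theta_k$ is bi-Lipschitz.

Let $\theta^\circ$ be a zero of $F$ and put $J=\nabla F(\theta^\circ)$. Choose $b>0$ so that $-J-bI$ has an eigenvalue with positive real part and none on the imaginary axis. Take the difference of Lyapunov forms on its expanding and contracting subspaces. This gives a symmetric matrix $Q$ with a positive direction such that $-QJ-J^\top Q-2bQ\succ0$.

Let $\mathcal E_T$ be the compact set of initial values with $|\theta_0|\le T$ whose runs stay within distance $r$ of $\theta^\circ$ from step $T$ on. Consider two such runs. Their first moments differ by $\sum_la_l\nabla g_{k-l}\Delta_{k-l-1}$. Their second moments differ by $\sum_lb_l(g+g')_{k-l}\nabla g_{k-l}\Delta_{k-l-1}$, where $g$ and $g'$ are the gradients used by the two runs.

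By (A.2), we may replace each $\Delta_{k-l-1}$ by $\Delta_k$ and each gradient by its value at $\theta^\circ$. The error is $\{O(r)+o(1)\}|\Delta_k|$ as $k\to\infty$, uniformly on $\mathcal E_T$, and the $O(r)$ term does not depend on $T$. The second moments at $\theta^\circ$ are positive. The chain rule therefore gives

$$\Delta^{(t+1)}=\Delta^{(t)}-\alpha_tM\{J+O(r)+o(1)\}\Delta^{(t)} .$$

For small $r$ and all large $t$, the quantity $Q_t=\Delta^{(t)\top}Q\Delta^{(t)}$ then satisfies $Q_{t+1}\ge(1+2bM\alpha_t)Q_t$. It is bounded and $\sum_t\alpha_t=\infty$, so it cannot be positive.

Hence the image of $\mathcal E_T$ at a late epoch meets each line parallel to the positive direction of $Q$ at most once. This image is null by Fubini's theorem, and so is $\mathcal E_T$. By (1), any limit of a run is a zero of $F$. Countably many of the open balls used above cover the zeros, which proves (2). ∎

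### A.2. The Empirical Field and the Proof of Proposition 2

Dividing $Y_i,\theta,\alpha_t$ and $\varepsilon$ by $\sigma$, we assume from now on that $\sigma=1$. Put

$$W_i=(\Sigma^{-1/2}X_i,-U_i),\qquad\zeta_{mj}=n^{-1}\sum_{i\in\mathbb S^{(m)}}X_{ij}W_i,\qquad y(\theta)=(\Sigma^{1/2}(\theta-\theta^*),1).$$

Then $g_{mj}(\theta)=y^\top\zeta_{mj}$. By homogeneity, $F(\theta)=f(y/|y|,\varepsilon/|y|)$, where

$$f_j(y,e)=M^{-1}\sum_m\psi(y^\top\zeta_{mj},y^\top\zeta_{m-1,j},\dots;e).$$

For a unit vector $y$, the mean $Ef_j(y,e)=\varphi_N(\rho_j,e)$ depends on $y$ only through $\rho_j=\operatorname{cov}(X_{ij},y^\top W_i)$. Define $\nu_N=\sqrt N(f-Ef)$ on $\mathcal O=\{1/2\le|y|\le2\}\times[0,1]$.

**Lemma 1.** *Fix $R$ and $\tau$.*

*(1) The field $\nu_N$ converges in law in $C^2(\mathcal O)$ to a centered Gaussian field $\nu$. For a unit vector $\omega=(w,w_0)\in\mathbb R^{d+1}$, write $\nu(\omega)=\nu((Vw,w_0),0)$. Then $E\nu(\omega)\nu(\omega')^\top=\chi^2\Gamma(\omega^\top\omega')$.*

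*(2) We have $\varphi_N(\rho,e)=\rho\,\tilde\varphi_N(\rho,e)$, with $c\le\tilde\varphi_N\le C$ for $|\rho|<1$ and large $N$. The functions $\tilde\varphi_N$ are bounded in $C^1$ on $|\rho|\le1/2$, and $\tilde\varphi_N(0,0)\to\chi$.*

*Proof.* The $m$-th summand of $f_j$ is $y^\top\bar\zeta/(\sqrt v+e)$, where

$$\bar\zeta=\sum_la_l\zeta_{m-l,j},\qquad Q=\sum_lb_l\zeta_{m-l,j}\zeta_{m-l,j}^\top,\qquad v=y^\top Qy .$$

Each derivative of the summand in $(y,e,\bar\zeta,Q)$ is bounded by a polynomial in $|\bar\zeta|$, $\|Q\|$ and $1/v$. The first two have bounded moments of all orders.

The variable $y^\top\zeta_{mj}$ is a quadratic Gaussian polynomial with variance at least $|y|^2/n$. The inequality of Carbery and Wright (2001) gives $P(|y^\top\zeta_{mj}|\le t)\le C\sqrt t$. Using $L$ independent batches, we get $P(v\le t)\le C_Lt^{L/4}$. So each moment of $1/v$ is bounded once $M$ is large.

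Now resample batch $m-l$, where $0\le l<M$. This changes $\bar\zeta$ and $Q$ by $O(\gamma^l)$ in every $L^q$. Along the segment between the old and new values, $v$ is at least the smaller of its two end values. Hence each derivative of the summand changes by $O(\gamma^l)$ in $L^q$, and each derivative of $f$ changes by $O(1/M)$.

Burkholder's inequality then shows that every derivative of $\nu_N$ is bounded in every $L^q$, uniformly on $\mathcal O$. Sobolev embedding gives tightness in $C^2$.

Next truncate the sums defining $\bar\zeta$ and $Q$ at a large lag $L$. The influence of batch $m-l$ on the truncation error is $O(\gamma^{\max(l,L)})$. Thus $\nu_N$ changes by $O(L\gamma^L)$ in $L^2$, uniformly in $N$. Apart from $L$ wrap-around terms, the truncated summands are bounded, stationary and $L$-dependent. Their covariances converge because $\Sigma\to R$. The central limit theorem for such arrays, followed by $L\to\infty$, gives the Gaussian limit.

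For $y=(Vw,w_0)$, the variable $y^\top W_i$ is independent of $X_i$ in the limit. The limiting covariance is therefore the series that defines $\chi^2\mathcal K(R_{jk},\omega^\top\omega')$. This proves (1).

For (2), let $h$ be an average of $n$ products of standard normals with correlation $\rho$. Changing the sign of all second factors multiplies the joint density by $\exp\{-2n\rho h/(1-\rho^2)\}$. Condition on the absolute values of all batch gradients, which determine $v$. This gives

$$\varphi_N(\rho,e)=\sum_la_l\,E\frac{|h_{-l}|\tanh\{n\rho|h_{-l}|/(1-\rho^2)\}}{\sqrt v+e},$$

where the sequence $h$ is $M$-periodic.

This function is odd in $\rho$. For $\rho>0$, keep the term $l=0$ and use $\tanh(\rho t)\ge\rho\tanh t$. The small-ball bound and $Ev\le3$ then give $\varphi_N\ge c\rho$. The function $\varphi_N$ is bounded, and the derivative bounds above make it bounded in $C^2$ on $|\rho|\le1/2$. This yields the remaining bounds on $\tilde\varphi_N$. Letting $\rho\to0$ and then $M\to\infty$ in the display gives $\tilde\varphi_N(0,0)\to\chi$, by dominated convergence. ∎

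*Proof of Proposition 2.* Let $\mathcal F_m$ be generated by the blocks up to $m$, and put

$$\Psi=\sum_{k\ge0}\{E(\psi_k\mid\mathcal F_0)-E(\psi_k\mid\mathcal F_{-1})\}.$$

The series converges in $L^2$ by the influence bound above. Orthogonality of martingale differences gives $\sum_mE(\psi_0\psi_m')=E(\Psi\Psi')$. Here $\Psi$ is a function of the Gaussian sequences $(A,U)$ that is odd in each, and $\Psi'$ is the same function of $(A',U')$. Its Hermite expansion gives the series with $c_{il}\ge0$.

The derivative bounds on $\nu_N$ show that $\mathcal K(1,\cos\vartheta)=\sum c_{il}\cos^l\vartheta$ is smooth in $\vartheta$. Up to a constant, this is the characteristic function of a mixture of simple random walks. All moments of the mixture are therefore finite. The $2k$-th moment of an $l$-step walk is at least $l^k$, so $\sum c_{il}l^k<\infty$.

By symmetry of the other blocks, the conditional mean of $\Psi$ given block $0$ is

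$$\sum_ka_kh_0\,E\Big\{\Big(b_kh_0^2+\sum_{l\ne k}b_lh_{k-l}^2\Big)^{-1/2}\,\Big|\,h_0\Big\}.$$

This is an odd, nonzero function of $h_0$, bounded by $\sum_ka_k/\sqrt{b_k}$. It cannot be a polynomial in $A$. Hence $\sum_lc_{il}>0$ for infinitely many $i$.

Finally, $\Gamma(u)=\sum c_{il}R^{\circ i}u^l$, where the entrywise powers satisfy $0\preceq R^{\circ i}\preceq C_0I$. Also $\sum_{k\ne j}|R_{jk}|^i\le C_0\rho_0^{i-2}$, so $R^{\circ i}\succeq I/2$ for all large $i$. The matrix inequalities follow. ∎

### A.3. Proof of Theorem 1

By Skorokhod's representation, we may assume that $\nu_N\to\nu$ in $C^2$ almost surely. Set $G=-V^\top\nu/(\chi\sqrt\tau)$. Constants in this subsection may depend on $R$, $\tau$ and the realization, but not on $N$.

**Step 1. Coordinates.** With $\delta=\theta-\theta^*$ and $P=I-VV^\top$, define

$$x=\sqrt\lambda V^\top\delta,\qquad z=\sqrt N\Sigma P\delta,\qquad\ell=|\Sigma^{1/2}P\delta|\asymp|z|/\sqrt N .$$

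Then $\mathcal R=|x|^2+\ell^2$ and $y=(Vx+\Sigma^{-1/2}z/\sqrt N,\,1)$. The vector of correlations is $\rho=(z+\sqrt\tau Vx)/(\sqrt N|y|)$. The field $H_N=\sqrt NF$ has coordinates

$$H_{N,j}=\tilde\varphi_N(\rho_j,\varepsilon/|y|)\,\frac{(z+\sqrt\tau Vx)_j}{|y|}+\nu_{N,j}(y/|y|,\varepsilon/|y|). \tag{A.3}$$

By Lemma 1, $H_N$ converges to $H=\chi(z+\sqrt\tau Vx)/s(x)+\nu(\omega(x))$. The convergence is uniform on each tube $\{|z|\le Cs(x)\}$, and it holds in $C^1$ on compact sets of $(x,z)$. Moreover,

$$V^\top H=\chi\sqrt\tau\,\{x-\Phi(x)\}/s(x). \tag{A.4}$$

**Step 2. Zeros.** By (A.3), all zeros of $F$ lie in one tube. If a sequence of zeros had $|x|\to\infty$, then (A.4) would give a unit vector $w$ with $G(w,0)=w$. These are $d$ nondegenerate Gaussian equations on a manifold of dimension $d-1$. Almost surely they have no solution (Azaïs and Wschebor, 2009, Proposition 6.11). So the zeros stay bounded in $(x,z)$, and their limit points are zeros of $H$.

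Consider zeros that converge to $(x^\circ,z^\circ)$. At these zeros, $\nabla F$ is similar to a positive multiple of

$$\begin{pmatrix}V^\top\partial_xH_N&V^\top\partial_zH_N\\ L_N\Sigma P\partial_xH_N&L_N\Sigma P\partial_zH_N\end{pmatrix},\qquad L_N=\sqrt{N/\lambda}\to\infty .$$

The upper blocks tend to $A^\circ=\chi\sqrt\tau\{I-\nabla\Phi(x^\circ)\}/s(x^\circ)$ and to $0$. The block $\Sigma P\partial_zH_N$ tends to $\chi R/s(x^\circ)$ on the range of $R$, where it is positive definite.

The characteristic polynomial, divided by $L_N^{p-d}$, tends to a nonzero multiple of that of $A^\circ$. So $d$ eigenvalues tend to those of $A^\circ$. The other $p-d$, divided by $L_N$, have positive limits. This proves (a).

Under the assumptions of (b), $H$ has a single zero, and its Jacobian there is nonsingular. The $C^1$ convergence gives a unique zero $(x_N,z_N)$ of $F$. This zero is stable, and $x_N\to\hat x$.

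**Step 3. Following the orbit.** By Proposition 1, each epoch moves $\delta$ by $\Delta=-h_t(H_N+\sqrt Nr_t)$, where $h_t=\alpha_tM/\sqrt N$. For each $N$, choose $\bar\alpha$ so small that $\sqrt N|r_t|\le1/N$ after some initial epochs of negligible total length. We may also make all moves as short as needed below.

By (A.3) and $c\le\tilde\varphi_N\le C$, there is a constant $C_1$ such that

$$\sqrt N\ell\ge C_1s(x)\quad\Longrightarrow\quad z^\top H_N\ge c|z||H_N|\ \text{ and }\ |H_N|\ge1 .$$

Since $\nabla\ell=z/(\sqrt N\ell)$, a move in this region lowers $\ell$ by at least $c|\Delta|$. It changes $x$ by at most $\sqrt\lambda|\Delta|$. The iterates therefore enter the tube $\{\sqrt N\ell\le2C_1s(x)\}$ after a path of length $O(1)$, and they never leave it. At the time of entry, $x=o(1)$.

Inside the tube, the recursion for $x$ is an Euler scheme for the negative of (A.4). Its drift error is $o(1)$, and its total time is infinite. That field has the same orbits as (3.1). By Gronwall's inequality, the iterates follow any finite arc of the orbit from $0$ with error $o(1)$. This proves (c). In case (b), it brings $x$ within any prescribed distance of $\hat x$.

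**Step 4. Convergence.** In case (b), take $x^\circ=\hat x$ and choose $Q\succ0$ with $QA^\circ+A^{\circ\top}Q=2I$. Put $u=x-x_N$ and $v=z-z_N$. On the set $\mathcal U=\{|x-\hat x|\le r,\ |z|\le C\}$, the $C^1$ convergence gives

$$V^\top H_N=A^\circ u+O(r|u|)+o(|u|+|v|),\qquad PH_N=\chi v/s(\hat x)+O(|u|+r|v|)+o(|v|).$$

Let $\mathcal L=u^\top Qu/\sqrt\lambda+\eta\,v^\top\Sigma^{-1}v/\sqrt N$. For small fixed $r$ and $\eta$,

$$\nabla_\theta\mathcal L^\top H_N=2u^\top QV^\top H_N+2\eta v^\top PH_N\ge c(|u|^2+|v|^2)\quad\text{on }\mathcal U .$$

Therefore

$$\mathcal L_{t+1}\le\mathcal L_t-h_t\{c(|u|^2+|v|^2)-C\sqrt N|r_t|\}+C_Nh_t^2 .$$

The tube bounds $z$, and $\sqrt\lambda\,\mathcal L=u^\top Qu+O(1/N)$ on $\mathcal U$. Hence iterates that reach $|u|\ll r$ remain in $\mathcal U$. Since $r_t\to0$, $h_t\to0$ and $\sum_th_t=\infty$, we get $\mathcal L_t\to0$. This proves (b). ∎

### A.4. The Gaussian Field in High Dimension

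By Theorem 1 and Fatou's lemma, it remains to study (3.1) as $d\to\infty$. Constants may now depend on $\kappa$, but not on $d$.

Write $B(u)=\sum_lB_lu^l$, $K(u)=\operatorname{tr}B(u)$ and $\Lambda=B'(1)^{1/2}$. Put $\bar c_l=\sum_ic_{il}$ and $q_*=\tau_1/\tau$. Proposition 2 gives

$$0\preceq B_l\preceq C\bar c_lI/d,\qquad cI/d\preceq B(1)\preceq\Lambda^2\preceq CI/d,\qquad K(1)=q_*\le K'(1)=\kappa .$$

We realize the field as $G(\omega)=\sum_lB_l^{1/2}\mathbf Z_l\,\omega^{\otimes l}$. The $\mathbf Z_l$ are independent $d\times(d+1)^l$ matrices with independent standard normal entries.

We also need a law $\hat P$ with a planted equilibrium. Draw independent vectors $\xi_l\sim N(0,I_d)$, and set $w=\sum_lB_l^{1/2}\xi_l$ and $q=|w|^2$. If $q<1$, put $\hat\omega=(w,\sqrt{1-q})$ and $\hat x=w/\sqrt{1-q}$. Otherwise let $\hat\omega$ be any fixed unit vector. Let $\mathbf Z_l\hat\omega^{\otimes l}=\xi_l$, and let $\mathbf Z_l$ be an independent standard Gaussian map on the orthogonal complement of $\hat\omega^{\otimes l}$.

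Given $w$ with $q<1$, this is the law of $G$ conditioned on $\Phi(\hat x)=\hat x$. The tangential derivative of $G$ at $\hat\omega$ is independent of $w$ and has independent $N(0,\Lambda^2)$ columns. Hence

$$J:=I-\nabla\Phi(\hat x)=S^2-\Lambda ZS,\qquad S=(I-ww^\top)^{1/2}, \tag{A.5}$$

where $Z$ is a $d\times d$ standard Gaussian matrix independent of $w$.

The variable $q$ has density at most $Cd$, as one sees from two of its principal components. Gaussian concentration gives $\hat P(|q-q_*|>\eta)\le2e^{-c_\eta d}$ for large $d$.

**Lemma 2.** *Let $\mathcal D=|\det J|/(1-q)$. The expected number of equilibria with a measurable property $\mathcal P$ is $\hat E(\mathcal D;\ q<1,\ \hat x\text{ has }\mathcal P)$. For $q<1$,*

$$\hat E(\mathcal D\mid w)\ge1,\qquad\hat E(\mathcal D^2\mid w)\le(1-q)^{-1}\sum_{k=0}^d\kappa^k .$$

*Proof.* Equilibria correspond to zeros of $w\mapsto w-G(w,\sqrt{1-|w|^2})$ in the open unit ball. At a zero, the Jacobian of this map is $JS^{-2}$, whose absolute determinant is $\mathcal D$.

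The Kac–Rice formula for smooth nondegenerate Gaussian fields expresses the expected weighted number of zeros as an integral (Azaïs and Wschebor, 2009, Theorems 6.2 and 6.4). The integrand is the density of the field at zero times the conditional mean of the weighted absolute determinant. Here that density is the $N(0,B(1))$ density at $w$, which gives the first claim. Both sides are measures in $(w,G)$, so measurable properties are allowed.

The minors of $Z$ are orthogonal in $L^2$, and a $k\times k$ minor has second moment $k!$; compare Bordenave et al. (2022). By the Cauchy–Binet formula, every real matrix $D$ satisfies

$$E\det(I-DZ)=1,\qquad E\det(I-DZ)^2=\sum_kk!\,e_k(D^\top D), \tag{A.6}$$

where $e_k$ is the $k$-th elementary symmetric function of the eigenvalues. Take $D=S^{-1}\Lambda$. Then $\mathcal D=|\det(I-DZ)|$, and $k!\,e_k(D^\top D)\le k!\,e_k(\Lambda^2)/(1-q)\le\kappa^k/(1-q)$. ∎

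**Lemma 3.** *The following hold under both $P$ and $\hat P$.*

*(1) The variable $\Xi=|\Phi(0)|+\sup_x\|\nabla\Phi\|+\sup_x\|\nabla^2\Phi\|$ has bounded mean.*

*(2) Fix $T$. Uniformly over $x,x'\in\{x(t):t\le T\}$,*

$$\Phi(x)^\top\Phi(x')=s(x)s(x')K\{\omega(x)^\top\omega(x')\}+o_p(1). \tag{A.7}$$

*Under $\hat P$ with $\kappa<1$, the point $\hat x$ may be added to this set.*

*Proof.* Regard $\mathbf Z_l$ as an $(l+1)$-linear form. By the Sudakov–Fernique inequality, its norm has mean at most $(l+1)\sqrt{d+1}$. Planting adds at most $2\sqrt d$ to this bound. Differentiating the series for $\Phi$ gives $E\Xi\le C\sum_ll^3\bar c_l^{1/2}$, which is finite by Proposition 2.

For (2), first consider finitely many points $\omega_0,\dots,\omega_k$, each determined by the values of $G$ at the earlier points. Under $\hat P$, take $\omega_0=\hat\omega$. For each $l$, apply the Gram–Schmidt process to $\omega_0^{\otimes l},\dots,\omega_k^{\otimes l}$, adding any new direction when a vector is dependent on the earlier ones.

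Each new direction is determined by the past and is orthogonal to the directions already explored. Its image $\xi_{l,a}$ under $\mathbf Z_l$ is therefore a fresh standard normal vector. Thus

$$G(\omega_i)=\sum_{l,a}t_{lia}B_l^{1/2}\xi_{l,a},\qquad\sum_at_{lia}t_{lja}=(\omega_i^\top\omega_j)^l,\qquad|t_{lia}|\le1 .$$

It follows that $|G(\omega_i)^\top G(\omega_j)-K(\omega_i^\top\omega_j)|$ is at most

$$\sum_{l,l',a,a'}\big|\xi_{l,a}^\top B_l^{1/2}B_{l'}^{1/2}\xi_{l',a'}-\mathbf 1\{l=l',a=a'\}\operatorname{tr}B_l\big| .$$

This sum has mean at most $C(k+1)^2/\sqrt d$.

Apply this to the Euler iterates of (3.1) with a fixed step $h$. On $\{\Xi\le A\}$ they approximate the orbit up to time $T$ within $C_{A,T}h$. Both sides of (A.7) are Lipschitz on bounded sets, with constants free of $d$. When $\kappa<1$, $|\hat x|$ is bounded in probability. Let $d\to\infty$, then $h\to0$, and then $A\to\infty$. ∎

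### A.5. Proof of Theorem 2

**Lemma 4.** *Let $D$ be a deterministic complex $d\times d$ matrix with $\sqrt d\|D\|\le C$ and $\|D\|_F^2\le\kappa'<1$. Then $\|(I-DZ)^{-1}\|\le C'$ with probability tending to one, where $C'$ depends only on $C$ and $\kappa'$.*

*Proof.* We use two published results.

Fan, Sun and Wang (2021) consider a self-adjoint polynomial in independent GOE matrices and bounded deterministic matrices. They show that its spectrum eventually lies within any fixed distance of the spectrum obtained by replacing the GOE matrices with free semicircular elements.

Haagerup and Larsen (2000) show that an $R$-diagonal element $a$ satisfies $\|a^k\|\le(k+1)\|a\|\|a\|_2^{k-1}$.

Write $Z/\sqrt d$ as $\sqrt2$ times the off-diagonal block of a GOE matrix of size $2d$. Its free model is a circular element $\mathsf c$ that is free from $D$. The element $a=\sqrt dD\mathsf c$ is $R$-diagonal, with $\|a\|\le2C$ and $\|a\|_2^2\le\kappa'$. So for some fixed $k$ we have $\|(DZ)^k\|\le1/2$ and $\|DZ\|\le3C$ with probability tending to one. The Neumann series gives the claim. ∎

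Let $\kappa<1$, and fix $0<\eta<(1-\kappa)/2$. Call an equilibrium *good* if it is stable, attracts the orbit from $0$, and has $|q-q_*|\le\eta$. We first show that $\hat x$ is good with $\hat P$-probability tending to one.

**Local stability.** For complex $z$ with $\operatorname{Re}z\ge0$, formula (A.5) gives

$$S(z+J)S^{-1}=(z+S^2)(I-DZ),\qquad D=(z+S^2)^{-1}S\Lambda .$$

The matrix $S$ is the identity on $w^\perp$. Hence $\|D\|_F^2\le\kappa+O(1/d)$ and $\sqrt d\|D\|\le C$, uniformly in $z$ and in $q\le q_*+\eta$.

Apply Lemma 4, given $w$, on a fine finite net of a large half-disc. Outside the half-disc use $\|J\|\le C$. With probability tending to one, $\|(z+J)^{-1}\|\le C$ for all $\operatorname{Re}z\ge0$. A contour integral then gives $\|e^{-tJ}\|\le Ce^{-ct}$. On $\{\Xi\le A\}$, variation of constants shows that $\hat x$ attracts a ball whose radius does not depend on $d$.

**Reaching the ball.** Write $s=s(x)$, $\hat s=s(\hat x)$ and $u=\omega(x)^\top\hat\omega$. We have $K(1)\le\kappa$ and $K(1)-K(u)\le\kappa(1-u)$. Along the orbit up to a fixed time $T$, (A.7) gives

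$$\begin{aligned}|\Phi(x)-\Phi(\hat x)|^2&=K(1)(s-\hat s)^2+2s\hat s\{K(1)-K(u)\}+o_p(1)\\&\le\kappa\{(s-\hat s)^2+2s\hat s(1-u)\}+o_p(1)\\&=\kappa|x-\hat x|^2+o_p(1).\end{aligned}$$

Since $\Phi(\hat x)=\hat x$, it follows that

$$\frac{\mathrm d}{\mathrm dt}|x-\hat x|^2\le-(1-\kappa)|x-\hat x|^2+o_p(1).$$

For large fixed $T$, the orbit enters the ball. Letting $A\to\infty$ shows that $\hat P(\hat x\text{ is good})\to1$.

**Counting.** By Lemma 2 and the Cauchy–Schwarz inequality, the expected number of equilibria that are not good is at most

$$C\,\hat E\big[(1-q)^{-1/2}\hat P(\text{not good}\mid w)^{1/2};\ q<1\big].$$

The part with $|q-q_*|\le\eta$ tends to zero by the above. By Hölder's inequality and the density bound on $q$, the rest is at most $Cd^{2/3}e^{-cd}$.

The expected total number of equilibria is at least $\hat P(q<1)$, which tends to one. At most one equilibrium is good, because an orbit has at most one limit. Hence, with probability tending to one, there is exactly one equilibrium and it is good.

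Finally, $|\hat x|^2=q/(1-q)$ and $q_*/(1-q_*)=\tau_1/(\tau-\tau_1)$. Since $\eta$ is arbitrary, Theorem 1(b) completes the proof. ∎

### A.6. Proof of Theorem 3

Let $\kappa>1$. We show that $\det(J+\eta I)$ is typically exponentially large, whereas the absence of an unstable eigenvalue forces it to be much smaller. All estimates are conditional on $w$ and uniform in $q<1$.

**Lemma 5.** *There are $c_0,c_1,\eta_0>0$ such that, for each fixed $\eta\in(0,\eta_0]$ and all large $d$,*

$$\hat P\big(|\det(J+\eta I)|\le e^{c_0d}\mid w\big)\le e^{-c_1d}.$$

*Proof.* Put $T=J+\eta I$ and $L=\log|\det T|$.

*Second moment.* We have $\det T=\det(S^2+\eta I)\det(I-DZ)$ with $D=S(S^2+\eta I)^{-1}\Lambda$. The first factor is at least $\eta$.

The matrix $D^\top D$ dominates $(1+\eta)^{-2}\Lambda P_{w^\perp}\Lambda$, where $P_{w^\perp}$ is the projection onto $w^\perp$. The latter matrix has eigenvalues at most $C/d$. For small $\eta_0$ and large $d$, its trace is at least some $\kappa'>1$. Hence $k!\,e_k(D^\top D)\ge(\kappa'-Ck/d)^k$ when $k$ is a small multiple of $d$. By (A.6), $Ee^{2L}\ge\eta^2e^{4c_0d}$, with $c_0>0$ independent of $\eta$.

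*Mean of the logarithm.* We regularize the small singular values, in the spirit of Costello and Vu (2009). For $0<b<1/2$, let $L_b=\frac12\log\det(T^\top T+b^2I)\ge L$. This is a $(C/b)$-Lipschitz function of $Z$. Gaussian concentration gives $\log Ee^{2L_b}\le2EL_b+C/b^2$. Therefore $EL_b\ge2c_0d-O_{b,\eta}(1)$.

Rotate coordinates so that $w$ lies along the first axis. The columns $t_1,\dots,t_d$ of $T$ are independent Gaussian vectors with bounded means. All but the first have covariance between $cI/d$ and $CI/d$. The first has mean of norm at least $\eta$, so $E\log|t_1|\ge\log\eta-C$.

Let $T'$ be the square matrix formed by projecting $t_2,\dots,t_d$ onto $t_1^\perp$. Then

$$L=\log|t_1|+L(T'),\qquad L_b\le\tfrac12\log(b^2+\|T\|^2)+L_b(T').$$

Let $U$ consist of all but the last $k=\lceil bd\rceil$ columns of $T'$. The trace of $(U^\top U)^{-1}$ is the sum of the inverse squared distances from each column to the span of the others. By Anderson's inequality, its mean is at most $Cd^2/k$. Regularizing $U$ therefore raises its expected log-determinant by at most $Cb^2d^2/k\le Cbd$.

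Now add the last $k$ columns one at a time. Each adds at most $C$ to the regularized mean. It adds at least $\frac12\log(j/d)-C$ to the unregularized mean, where $j=k,\dots,1$ is the codimension of the preceding span. Hence

$$E(L_b-L)\le Cbd\log(1/b)+O_{b,\eta}(1).$$

A small fixed $b$ gives $EL\ge\frac32c_0d$ for large $d$.

*Concentration.* Given all columns of $Z$ but one, $\det T$ has the form $a+a'\xi$ with $\xi$ standard normal. The centered variable $\Delta=\log|a+a'\xi|-E\log|a+a'\xi|$ satisfies $Ee^{|\Delta|/2}\le C$, uniformly in $(a,a')\ne0$. By Jensen's inequality, the $d$ martingale differences of $L$ obey the same conditional bound. Bernstein's inequality gives the claim, with $c_1$ depending only on $c_0$. ∎

Let $\mathcal S$ be the event that no eigenvalue of $J$ has negative real part. Fix $\eta\le\eta_0$ with $4\eta<\min(c_0,c_1/2)$, and let $A$ be a large constant. The event $\|Z\|\le A\sqrt d$ fails with probability at most $e^{-cA^2d}$. On this event $\|J\|\le A'$ for some $A'\ge1$.

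By Runge's theorem, there is a polynomial $\Pi$ within $\eta$ of $\log(z+\eta)$ on the half-disc $\{\operatorname{Re}z\ge0,\ |z|\le A'\}$.

The matrix $J$ is a bounded rank-one perturbation of $I-\Lambda Z$. Wick's formula gives $d^{-1}\operatorname{tr}(\Lambda Z)^k\to0$ in probability for every $k\ge1$. Hence $d^{-1}\operatorname{tr}\Pi(J)\to\Pi(1)$. On the convex set $\{\|Z\|\le A\sqrt d\}$, this normalized trace is $(C/d)$-Lipschitz in $Z$. So the event

$$\mathcal T=\big\{\|Z\|\le A\sqrt d,\ \ |d^{-1}\operatorname{tr}\Pi(J)-\Pi(1)|\le\eta\big\}$$

fails with probability at most $e^{-cA^2d}+Ce^{-c'd^2}$.

On $\mathcal S\cap\mathcal T$, all eigenvalues of $J$ lie in the half-disc. Therefore

$$|\det J|\le|\det(J+\eta I)|\le\exp[d\{\log(1+\eta)+3\eta\}]\le e^{4\eta d}.$$

By Lemma 5, $\mathcal S\cap\mathcal T$ has probability at most $e^{-c_1d}$. Its contribution to $\hat E(\mathcal D;\mathcal S\mid w)$ is at most $e^{-c_1d/2}/(1-q)$. On the complement of $\mathcal T$, use Lemma 2 and the Cauchy–Schwarz inequality, with $A$ large. Together with the second-moment bound itself, this gives

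$$\hat E(\mathcal D;\mathcal S\mid w)\le\min\big\{e^{-cd}(1-q)^{-1},\ e^{Cd}(1-q)^{-1/2}\big\}.$$

A weighted geometric mean of the two bounds is at most $e^{-c'd}(1-q)^{-1+\vartheta}$ for some $c',\vartheta>0$. This is integrable against the density of $q$, which is at most $Cd$. By Lemma 2, the expected number of equilibria that are not unstable is exponentially small. Markov's inequality, Theorem 1(a) and Proposition 1(2) complete the proof. ∎

### A.7. Proof of Theorem 4

Let $\kappa\ge1$ and fix $T$. In this subsection, $c$ and $b$ do not depend on $\kappa$. Write $s_a=s(x(a))$ and $u_{aa'}=\{1+x(a)^\top x(a')\}/(s_as_{a'})$. Since $x(t)=\int_0^te^{-(t-a)}\Phi(x(a))\,\mathrm da$, Lemma 3 gives

$$x(t)^\top x(t')=\int_0^t\!\!\int_0^{t'}e^{-(t-a)-(t'-a')}s_as_{a'}K(u_{aa'})\,\mathrm da'\,\mathrm da+o_p(1), \tag{A.8}$$

uniformly on $[0,T]^2$.

The function $K$ is nonnegative on $[0,1]$. So, as long as all earlier inner products exceed $-1/2$, the right side of (A.8) is at least $-o_p(1)$. By continuity, the integrand is nonnegative on all of $[0,T]^2$ with probability tending to one.

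Lemma 3 also gives $|\dot x|\le3\sqrt\kappa\,s(x)$. Hence $\log s_a$ and $\omega(x(a))$ move at speed at most $3\sqrt\kappa$. By Proposition 2, $K(1)=\kappa\tau_1/\tau_2\ge c\kappa$. For a small constant $b$ and $|a-a'|\le b/\sqrt\kappa$, we therefore have $s_{a'}\ge s_a/2$ and

$$K(u_{aa'})\ge K(1)-\kappa(1-u_{aa'})\ge c\kappa/2 .$$

Keep only this strip in (A.8), and put $\mathcal I(t)=\int_0^te^{-2(t-a)}s_a^2\,\mathrm da$. For $1\le t\le T$ we obtain $s_t^2\ge c\sqrt\kappa\,\mathcal I(t)$. Thus

$$\mathcal I'(t)=s_t^2-2\mathcal I(t)\ge(c\sqrt\kappa-2)\mathcal I(t),\qquad\mathcal I(1)\ge1/3 .$$

If $\kappa>\kappa_1=\max(1,4/c^2)$, then $\mathcal I$ and $s_t^2$ grow exponentially on $[1,T]$. For large fixed $T$, this gives $|x(T)|^2>A$ with probability tending to one. Theorem 1(c) completes the proof. ∎
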